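\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Fix}{\operatorname{Fix}}

\title{Limits of Predictive Resampling with Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive resampling turns a predictor into a posterior by extending the data with the predictor's own samples and recording the limit. It is now run with transformers such as TabPFN, for which the existence and the limit theory of this posterior have been open. We resolve both questions for classification with fixed softmax transformers. For every depth and every choice of weights, once the resampled covariate frequencies are given, the limit lies in a finite set that does not depend on the observed labels. With a fixed covariate distribution of finite support, such a model therefore satisfies no nondegenerate predictive central limit theorem, is consistent for only finitely many label distributions, and is a martingale only if it ignores its data. The limit can also fail to exist, even for models uniformly close to a Bayesian predictor. For those nearly Bayesian models we find the sharp range of finite horizons over which resampling is valid.
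\end{abstract}

\section{Introduction}

This paper concerns the uncertainty that a transformer expresses when it is asked to extend a dataset forever. In \emph{predictive resampling} \citep{fong}, one starts from $n$ observed rows, samples a new row from a predictive model, appends it, and repeats. If the predictions converge, the law of their limit is called the \emph{martingale posterior}. For a Bayesian predictor it is the ordinary posterior. Our question is the following: \textsl{when the predictor is a fixed transformer, does this posterior exist, and what can it be?}

The question arises because transformers are trained to imitate Bayesian prediction \citep{muller,hollmann} and are then resampled to quantify uncertainty \citep{ng,aswadi}. The classical convergence proof needs the predictions to form a martingale, and in experiments they do not \citep{falck,naglerrugamer}. Weaker sufficient conditions for convergence, and for a Gaussian limit, have since been found \citep{battiston,fortini} and are assumed in later work \citep{tan}. As far as we know, whether transformers meet them has been examined only by simulation.

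\paragraph{Finitely Many Limits.}
On a large table with covariate frequencies $w$ and conditional label frequencies $p$, a transformer predicts approximately some conditional distribution $Q_w(p)$. Any limit of resampling must solve
\[
Q_w(p)=p.
\]
For a Bayesian predictor whose prior has full support, every $p$ is a solution. Training pushes a network toward this degenerate case, so a statement about generic weights would leave the main issue untouched.

We prove that the equation has finitely many solutions for \emph{all} weights. The architecture may have any depth, with or without a causal mask, and may use layer normalization and ReLU, GELU or gated activations. The obstruction is that a softmax output can reproduce a continuum of distributions only by computing a logarithm, which the other components cannot do exactly. To show this along an arbitrary curve of solutions, we extend the method of \citet{ax} to the Gaussian integral inside GELU.

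Given $w$, the posterior is thus a mixture of finitely many point masses whenever it exists. The observed labels can change their probabilities but cannot move them. This rules out a Gaussian limit, and it rules out consistency outside a finite set. It also implies that the martingale identity fails by order $1/t$ on some tables with $t$ rows, which is the order of an entire one-step update, unless the model ignores the labels of large tables. For coin flips we prove finiteness for decoders with rotary encodings and sliding windows as well.

\paragraph{Existence and Finite Horizons.}
With two labels, no covariates and no mask, the limit always exists. With three or more labels it need not. We give an open set of weights whose predictions are within $\varepsilon$ of a Bayesian rule on every table of every size, and whose resampling diverges with probability one from every starting table.

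These facts are compatible with the good results reported for runs of a few hundred steps. Suppose that resampling stops at $N\gg n$ rows. We show that all $\varepsilon$-accurate models reproduce the Bayesian Gaussian limit exactly when
\[
\varepsilon\sqrt n\,\log(N/n)\longrightarrow0 .
\]
The stopping time is therefore part of the method, and it cannot be sent to infinity with the model held fixed.

Our results assume exact arithmetic and finitely many labels. Covariates are resampled from a finite set, as they are whenever the observed covariates are bootstrapped. We do not cover attention scores that are rescaled by a growing function of the context length, and we do not decide whether any particular released checkpoint converges.

\subsection{Background}

We write $\X$ for a finite set of covariate vectors and $\Y=\{1,\ldots,V\}$ for the labels. A \emph{table} $D$ is a sequence of $|D|\ge1$ rows from $\X\times\Y$. Its empirical distribution is $P(D)$, and that of its first $t$ rows is $P_t(D)$. For a distribution $w$ on $\X$ and a conditional distribution $p$, let $(w\otimes p)(x,y)=w(x)p(y\mid x)$. The norm $\|\cdot\|$ is Euclidean, and $\Phi$ is the standard normal distribution function.

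\paragraph{Definable Sets.}
An expansion of the real field is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. This holds for the expansion by $\exp$ and $\Phi$ \citep{wilkie}, and for the expansion $\R_{\rm an}$ by analytic functions restricted to compact boxes. In an o-minimal structure, an infinite definable set contains an injective definable curve. Moreover, the germs at $0^+$ of definable functions of one variable form a field that is closed under differentiation and has constants $\R$ \citep{vdd}.

Analytic functions $f_1,\ldots,f_r$ on $\R^S$ form a \emph{quadratic Pfaffian chain} if each partial derivative of $f_i$ is a polynomial of degree at most two in the coordinates and $f_1,\ldots,f_i$. We use Khovanskii's bound in the following form \citep{khovanskii,gv}. If $r\le2S$, the common zero set of finitely many polynomials of degree at most two in the coordinates and the chain has at most $2^{O(S^2)}$ connected components.

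\paragraph{Differentials.}
Let $F$ be a field with a derivation $\partial$ whose constants are $\C$. Let $\Omega$ be the $F$-vector space of K\"ahler differentials of $F$ over $\C$. We use three standard facts \citep{ax,rosenlicht}.
\begin{itemize}
\item[(D1)] $df$ lies in the $F$-span of $df_1,\ldots,df_r$ if and only if $f$ is algebraic over $\C(f_1,\ldots,f_r)$. In particular, $df=0$ if and only if $f\in\C$.
\item[(D2)] If $\sum_i c_i\,df_i/f_i=df$ with $c_i\in\C$, then both sides vanish.
\item[(D3)] There are an $F$-linear map $\iota:\Omega\to F$ with $\iota(df)=\partial f$, and an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(h\,df)=(\partial h)\,df+h\,d(\partial f)$.
\end{itemize}

\paragraph{Unstable Equilibria.}
Consider a process $b_{t+1}=b_t+\gamma_t(f(b_t)+\xi_{t+1})$ on a simplex, where $f$ is $C^2$, $\gamma_t=\Theta(1/t)$, and the $\xi_t$ are bounded martingale differences. Let $b^*$ be an interior zero of $f$ at which the derivative along the simplex has an eigenvalue with positive real part. Suppose that, near $b^*$, the conditional mean of $\langle\xi_{t+1},a\rangle^+$ is bounded away from zero over unit tangent vectors $a$. Then $\Pr[b_t\to b^*]=0$ \citep[Theorem~1]{pemantle}.

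\section{Tabular Transformers}
\label{sec:tabular}

A \emph{circuit} is a finite acyclic network whose gates compute real constants, sums, products, reciprocals, square roots, ReLU, $\exp$ and $\Phi$. A map between Euclidean spaces is \emph{admissible} if it is locally Lipschitz and is computed by a circuit whose gates are defined on every input. Examples include residual connections, layer or RMS normalization with the usual positive offset, and MLPs with ReLU, $\tanh$, SwiGLU, or exact or approximate GELU activations.

To predict the label of $x$ from $D$, the model reads a fixed number of learned auxiliary tokens, one token for each row, and a query token for $x$. Each token starts from an embedding that depends only on its type. Layer $\ell\le L$ replaces the state $h$ of a token by $G_\ell(h,o_1,\ldots,o_H)$, where head $a$ returns
\begin{equation}
\label{eq:head}
o_a=\frac{\sum_j\exp\langle A_{\ell,a}(h),B_{\ell,a}(h_j)\rangle\;C_{\ell,a}(h_j)}
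{\sum_j\exp\langle A_{\ell,a}(h),B_{\ell,a}(h_j)\rangle}
\end{equation}
and $j$ runs over the visible tokens. The query sees all other tokens, and optionally itself. In an \emph{unmasked} model every other token sees all rows and auxiliary tokens. In a \emph{causal} model it sees itself and its predecessors. The prediction is
\[
q(\cdot\mid x,D)=\operatorname{softmax}(G_{\rm out}(h)),
\]
where $h$ is the final state of the query. All the maps $A,B,C,G$ are admissible. We write $q(D)$ for the resulting conditional distribution. Attention among the cells of one row is itself an admissible map, so this class includes the TabPFN classifier network of \citet{hollmann} with its preprocessing held fixed.

Fix a distribution $w$ with full support on $\X$. Starting from a table $D_n$, \emph{resampling} draws $x_{t+1}\sim w$ independently of the past, draws $y_{t+1}\sim q(\cdot\mid x_{t+1},D_t)$, and appends this row to form $D_{t+1}$. We abbreviate $q_t=q(D_t)$ and $P_t=P(D_t)$.

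The procedure of \citet{ng} draws covariates by the Bayesian bootstrap, that is, from a P\'olya urn on the observed covariates. This is equivalent to taking $\X$ to be the observed set, drawing $w$ from the Dirichlet distribution with the observed counts, and then resampling as above \citep{blackwell}. Our results apply to it conditionally on $w$.

\subsection{Large Tables}

We begin by identifying the prediction on a large table. Let $P$ be a distribution on rows. For each token type $z$, let $h_z^0(P)$ be its embedding. Define $h_z^\ell(P)$ by applying layer $\ell$ to $h_z^{\ell-1}(P)$, with each sum in \eqref{eq:head} replaced by an average over the states $h_{z'}^{\ell-1}(P)$ with $z'\sim P$. The query types then give a prediction $Q(P)$, which is continuous in $P$. Put
\[
Q_w(p)=Q(w\otimes p),\qquad \Fix(w)=\{p:Q_w(p)=p\}.
\]
The map $Q_w$ is computed by a circuit. Let $S$ be its number of inputs and gates. This number is polynomial in $|\X|V$ and the size of the architecture, and it does not depend on the weights or on $w$.

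A causal model is sensitive to the order of the rows, so we need a condition on prefixes. Say that tables $D^{(k)}$ \emph{settle on} $P$ if their lengths $t_k$ tend to infinity and, for every $r\in(0,1]$,
\[
\max_{rt_k\le t\le t_k}\|P_t(D^{(k)})-P\|\longrightarrow0 .
\]
The next proof treats attention as an integral against the empirical cache and proceeds one layer at a time, as in \citet{blumer}.

\begin{lemma}
\label{lem:large}
(i) If $D^{(k)}$ settle on $P$, then $q(D^{(k)})\to Q(P)$. For an unmasked model it is enough that $t_k\to\infty$ and $P(D^{(k)})\to P$.

(ii) Appending one row to a table with $t$ rows changes $q$ by $O(1/t)$, uniformly over tables.
\end{lemma}
\begin{proof}
Each head returns a convex combination of value vectors. By induction on the layers, all states therefore lie in a compact set that does not depend on the table. Divide the numerator and denominator of \eqref{eq:head} by the number of visible tokens. Both become averages of bounded Lipschitz functions of the states, and the denominator is bounded away from zero.

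For (i), we claim that for every $r>0$ the layer-$\ell$ state of a token of type $z$ tends to $h_z^\ell(P)$, uniformly over the query and the rows of index at least $rt_k$. This is trivial for $\ell=0$. Assume it for $\ell-1$, and take $0<r'<r$. Such a token sees the first $t\ge rt_k$ rows and $O(1)$ other tokens. The rows of index less than $r't_k$ contribute $O(r'/r)$ to the two averages. The states of the remaining rows converge uniformly, and $P_t(D^{(k)})\to P$ uniformly. The error at layer $\ell$ is thus $O(r'/r)+o(1)$. Letting $r'\to0$ proves the claim. In an unmasked model every token sees every row, so the induction applies to all tokens at once and needs only $P(D^{(k)})\to P$.

For (ii), suppose that at some layer every token present in both computations has changed by $O(1/t)$. A token that sees the new row sees at least $t$ others, so that row contributes $O(1/t)$ to its averages. The same bound then holds at the next layer.
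\end{proof}

\begin{lemma}
\label{lem:limit}
Almost surely, $q_t$ converges if and only if $P_t$ does. In that case $q_t\to p$ and $P_t\to w\otimes p$ for some $p\in\Fix(w)$.
\end{lemma}
\begin{proof}
The strong law for bounded martingale differences gives
\[
P_t-\frac1t\sum_{j=n}^{t-1}w\otimes q_j\longrightarrow0\qquad\text{a.s.}
\]
Hence $q_t\to p$ implies $P_t\to w\otimes p$. Conversely, if $P_t\to P$, the tables $D_t$ settle on $P$, and $q_t\to Q(P)$ by Lemma~\ref{lem:large}. Together these give $p=Q_w(p)$.
\end{proof}

\subsection{Fixed Points}

At a fixed point, the input of the circuit equals its output, which is a rational function of exponentials. Every quantity in the circuit is then algebraic over the outputs of the $\exp$ and $\Phi$ gates. The next lemma shows that this leaves no freedom to move. The case $l=0$ is a consequence of Ax's theorem, and the work lies in handling the Gaussian integrals $g_j$.

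\begin{lemma}
\label{lem:ax}
Let $(F,\partial)$ be a differential field with constants $\C$, and let $0\le l\le k$. Suppose that $u_i,v_j,g_j\in F$ and $e_i\in F\setminus\{0\}$ satisfy
\[
\partial e_i=e_i\,\partial u_i\quad(i\le k),\qquad
u_j=-v_j^2/2,\quad \partial g_j=e_j\,\partial v_j\quad(j\le l).
\]
If every $u_i$ is algebraic over $\C(e_1,\ldots,e_k,g_1,\ldots,g_l)$, then all the $e_i$ and $g_j$ lie in $\C$.
\end{lemma}
\begin{proof}
If $v_j\in\C$ then $g_j\in\C$, and we may discard $g_j$. So assume that no $v_j$ is constant. Define
\[
\alpha_i=\frac{de_i}{e_i}-du_i,\qquad
\beta_j=dg_j-e_j\,dv_j-g_j\alpha_j .
\]
Let $\mathcal H_0$ be the $\C$-span of the $\alpha_i$, and let $\mathcal H$ be the $\C$-span of the $\alpha_i$ and $\beta_j$. Let $\Omega'$ be the $F$-span of the $de_i$ and $dg_j$. The hypothesis and (D1) give $\mathcal H\subseteq\Omega'$, and $\iota$ vanishes on $\mathcal H$. We will show that $\mathcal H$ spans $\Omega'$ over $F$. Then $\partial e_i=\iota(de_i)=0$ and $\partial g_j=\iota(dg_j)=0$, as required.

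(i) \textit{Independence over $\C$ implies independence over $F$.}
We have $\mathcal L\alpha_i=d(\partial e_i/e_i-\partial u_i)=0$. Using $\partial e_j=-e_jv_j\partial v_j$, we also have
\[
\mathcal L\beta_j=(\partial v_j)\bigl(de_j+e_jv_j\,dv_j-e_j\alpha_j\bigr)=0 .
\]
Suppose that a $\C$-basis of $\mathcal H$ satisfies a nontrivial $F$-linear relation. Choose one with the fewest terms, and scale one coefficient to $1$. Applying $\mathcal L$ differentiates the coefficients and gives a shorter relation, which must be trivial. The coefficients were therefore constants, a contradiction. It now suffices to prove $\dim_\C\mathcal H\ge\dim_F\Omega'$.

(ii) \textit{Relations among the $\alpha_i$.}
By (D2), $\sum_ic_i\alpha_i=0$ implies $\sum_ic_i\,de_i/e_i=0$. Thus
\begin{equation}
\label{eq:dim1}
\dim_\C\mathcal H_0\ \ge\ \dim_F\operatorname{span}_F\{de_i\}.
\end{equation}
For $j,j'\le l$, (D2) also shows that $\alpha_j\ne0$, and that $\alpha_j=\alpha_{j'}$ forces $e_j/e_{j'}$ and $v_j^2-v_{j'}^2$ to be constant.

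(iii) \textit{Splitting the relations among the $\beta_j$.}
Let
\[
R=\Bigl\{c\in\C^l:\sum_jc_j\beta_j\in\mathcal H_0\Bigr\}.
\]
Exterior differentiation gives $d\alpha_i=0$ and
\[
d\beta_j=-de_j\wedge dv_j-dg_j\wedge\alpha_j=\alpha_j\wedge\beta_j .
\]
Hence $\sum_jc_j\,\alpha_j\wedge\beta_j=0$ for $c\in R$. Choose a linear functional $\lambda:\mathcal H\to\C$ that takes distinct nonzero values on the distinct forms among $\alpha_1,\ldots,\alpha_l$. By (i) it extends to an $F$-linear functional on $\Omega$. Contracting with it gives
\begin{equation}
\label{eq:contract}
\sum_jc_j\lambda(\alpha_j)\beta_j=\sum_jc_j\lambda(\beta_j)\alpha_j\in\mathcal H_0 .
\end{equation}
So $R$ is invariant under the diagonal matrix with entries $\lambda(\alpha_j)$, and is spanned by eigenvectors of that matrix. On the support of such an eigenvector, all the $\alpha_j$ are equal.

(iv) \textit{Each relation makes $\sum_jc_jg_j$ constant.}
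Let $c\in R$ be one of these eigenvectors. Fix an index in its support, and call the corresponding elements $\alpha,e,v$. By (ii), on this support $e_j=m_je$ with $m_j\in\C$, and $v_j^2-v^2\in\C$. By \eqref{eq:contract}, $\sum_jc_j\beta_j=\kappa\alpha$ for some $\kappa\in\C$. Put
\[
U=\frac{\kappa+\sum_jc_jg_j}{e},\qquad W=\sum_jc_jm_jv_j .
\]
The relation reads $d(eU)-e\,dW-eU\alpha=0$. Since $\alpha=de/e+v\,dv$, this is
\begin{equation}
\label{eq:surface}
dU-dW=Uv\,dv .
\end{equation}
The element $W$ is algebraic over $\C(v)$, and hence so is $U$, by (D1) and \eqref{eq:surface}. Thus $v$, $U$ and these $v_j$ are meromorphic functions on a compact connected Riemann surface, on which \eqref{eq:surface} holds.

Where $v$ is finite, so is $W$. A pole of $U$ of order $r\ge1$ at such a point would give the left side of \eqref{eq:surface} a pole of order $r+1$, and the right side one of order at most $r$. So $U$ is finite there. Now consider a pole of $v$, of order $s\ge1$. The function $W$ has a pole of order at most $s$. If $U$ does not vanish at this point, let $r\ge0$ be the order of its pole. The right side has a pole of order $r+2s+1$, while the left side has one of order at most $\max(r,s)+1$. This is impossible.

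Therefore $U$ is holomorphic everywhere and vanishes at the poles of $v$. Such poles exist because $v$ is not constant, so $U=0$. It follows that $\sum_jc_j\,dg_j=0$ for every $c\in R$, and
\begin{equation}
\label{eq:dim2}
\dim_\C(\mathcal H/\mathcal H_0)\ \ge\ \dim_F\operatorname{span}_F\{dg_j\}.
\end{equation}
Adding \eqref{eq:dim1} and \eqref{eq:dim2} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:finite}
There is a bound $K=2^{O(S^2)}$ such that $|\Fix(w)|\le K$ for all weights and all $w$. From every starting table, almost surely, resampling either fails to converge or converges to a point of $\Fix(w)$. This set does not depend on the observed labels or on the number of observations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:limit}, only the bound needs proof. Introduce a real variable for each input and gate of the circuit for $Q_w$, and impose the defining equation of each gate. For a reciprocal, square root or ReLU gate with input $s$ and output $s'$, use the equation
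\[
ss'=1,\qquad s'^2=s,\qquad\text{or}\qquad s'(s'-s)=0,
\]
respectively. Finally, equate each input of the circuit with the corresponding output. Let $Z\subseteq\R^S$ be the solution set. Distinct fixed points give distinct points of $Z$.

Suppose that $Z$ is infinite. It is definable using $\exp$ and $\Phi$, so it contains an injective definable curve. Regard the coordinates of this curve as germs, and let $F$ be the field of definable germs with $\sqrt{-1}$ adjoined. For each $\Phi$ gate with input $v_j$, put $u_j=-v_j^2/2$, $e_j=\exp(u_j)$ and $g_j=\sqrt{2\pi}\,\Phi(v_j)$. Let the remaining pairs $(u_i,e_i)$ be the inputs and outputs of the $\exp$ gates. These elements satisfy the differential equations of Lemma~\ref{lem:ax}.

Because the circuit ends in a softmax, its outputs lie in $\C(e_1,\ldots,e_k)$. So do its inputs, which equal the outputs. Every gate other than $\exp$ and $\Phi$ is algebraic over its own inputs. Going through the circuit in order, we find that all coordinates of the curve, and thus all the $u_i$, are algebraic over $\C(e_1,\ldots,e_k,g_1,\ldots,g_l)$. By Lemma~\ref{lem:ax} this field is $\C$. The germ of the curve is then constant, a contradiction.

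So $Z$ is finite, and its size is its number of connected components. The functions $e^s$ for the $\exp$ gates, together with $e^{-s^2/2}$ and $\Phi(s)$ for the $\Phi$ gates, form a quadratic Pfaffian chain of length at most $2S$. Khovanskii's bound gives $|Z|\le2^{O(S^2)}$.
\end{proof}

The proof uses only that the outputs are rational functions of exponentials. It therefore also covers an ensemble that averages the predictions of finitely many transformers.

\subsection{The Posterior}

A \emph{predictive central limit theorem} says that the conditional law of $\lim_tq_t$ given $D_n$, after centering and scaling, becomes Gaussian as $n\to\infty$. It is the basis of the credible intervals of \citet{fortini}. In our setting no hypotheses that imply such a theorem with positive variance can hold.

\begin{corollary}
\label{cor:clt}
Fix $w$ and a table from which resampling converges almost surely. The distribution function of any real function of $\lim_tq_t$ is at uniform distance at least $1/(2K)$ from every continuous distribution function.
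\end{corollary}
\begin{proof}
By Theorem~\ref{thm:finite}, it has a jump of size at least $1/K$.
\end{proof}

The same finite set controls behavior on real data.

\begin{corollary}
\label{cor:consistency}
Let the observed rows be independent with law $w_0\otimes p_0$, where $w_0$ has full support and $p_0$ is not one of the at most $K$ points of $\Fix(w_0)$. Then almost surely $q(D_n)$ converges to a limit other than $p_0$. Moreover, $p_0$ has a neighborhood $\mathcal U$ such that
\[
\Pr[\text{resampling converges to a point of }\mathcal U\mid D_n]\longrightarrow0\qquad\text{a.s.},
\]
whether covariates are resampled from $w_0$ or by the Bayesian bootstrap.
\end{corollary}
\begin{proof}
The observed tables settle on $w_0\otimes p_0$ almost surely, so $q(D_n)\to Q_{w_0}(p_0)\ne p_0$. By continuity, $Q_w(p)\ne p$ for all $w$ near $w_0$ and all $p$ in a neighborhood $\mathcal U$ of $p_0$. The Dirichlet law of $w$ concentrates at $w_0$ almost surely, and Lemma~\ref{lem:limit} gives the conclusion.
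\end{proof}

\subsection{The Martingale Property}

We next measure how far the predictions are from being a martingale. For fixed $w$, define the \emph{defect}
\[
\delta_t=\max_{|D|=t}\bigl\|\E[q_{t+1}\mid D_t=D]-q(D)\bigr\| .
\]
The posterior predictive of a prior on $p$ has defect zero. For a transformer, Lemma~\ref{lem:large}(ii) gives $\delta_t=O(1/t)$. This trivial bound turns out to be the true order.

\begin{theorem}
\label{thm:defect}
(i) If $Q_w$ is not constant, there are $c>0$ and an integer $M$ such that $\sum_{t=n}^{Mn}\delta_t\ge c$ for all large $n$.

(ii) If $\delta_t=0$ for all $t\ge n_0$, then $q(D)$ is the same for all tables with at least $n_0$ rows.
\end{theorem}
\begin{proof}
Suppose that the conclusion of (i) fails. Then there are $n_k\ge k$ with $\sum_{t=n_k}^{kn_k}\delta_t\le1/k$. Fix any $p$ and an infinite sequence of rows whose empirical distributions tend to $w\otimes p$. Resample from its first $n_k$ rows until time $kn_k$. By Lemma~\ref{lem:large}(i), the initial prediction $q_{n_k}$ tends to $p'=Q_w(p)$.

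The difference $q_t-q_{n_k}$ is the sum of a drift of norm at most $1/k$ and a martingale with increments $O(1/t)$. By Doob's inequality, the maximum of this martingale has $L^2$ norm $O(n_k^{-1/2})$. Likewise,
\[
tP_t-n_kP_{n_k}-\sum_{j=n_k}^{t-1}w\otimes q_j
\]
is a martingale whose maximum over $t\le kn_k$ has $L^2$ norm $O(\sqrt{kn_k})$. Choose an outcome $D^{(k)}$ on which both maxima are at most twice these bounds. Along it, $q_t=p'+o(1)$ uniformly for $n_k\le t\le kn_k$. For fixed $r>0$ and $rkn_k\le t\le kn_k$, we then have
\[
\|P_t-w\otimes p'\|=O\Bigl(\frac1{rk}+\frac1{r\sqrt{kn_k}}\Bigr)+o(1).
\]
Thus the tables $D^{(k)}$ settle on $w\otimes p'$, and $q(D^{(k)})$ tends both to $p'$ and to $Q_w(p')$.

We have shown that $Q_w$ takes all its values in $\Fix(w)$. This set is finite, and $Q_w$ is continuous on a connected domain. So $Q_w$ is constant, which proves (i).

Under the hypothesis of (ii), part (i) shows that $Q_w$ has a constant value $p^*$. From any table with at least $n_0$ rows, $q_t$ is a bounded martingale. It converges, and its limit is $p^*$ by Lemma~\ref{lem:limit}. Taking expectations gives $q(D)=p^*$.
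\end{proof}

\section{Positional Encodings}
\label{sec:rope}

Language models use positional information, so it is natural to ask whether this restores a continuous posterior. We show that for coin flips it does not.

In this section there are no covariates and $V=2$. The model is causal, its auxiliary tokens form a fixed prompt, and its prediction is read from the final state of the last label. A head at position $t$ gives position $j$ the score
\[
\langle A(h_t),R((j-t)\theta)B(h_j)\rangle .
\]
Here $\theta$ lists the rotary frequencies of the model, and $R(\omega)$ rotates pairs of coordinates through the angles in $\omega$ that belong to this head \citep{su}. A head is either global or restricted to the last $W$ positions. A restricted head may also add a bias depending on $t-j$. We identify $q_t$ with the probability of label $1$.

Let $\mu$ be the Haar probability measure on the closure of $\mathbb Z\theta$ in the torus. For each global head define
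\[
\Psi(a,b)=\int\exp\langle a,R(\omega)b\rangle\,d\mu(\omega).
\]
This function is positive for real arguments and extends to an entire function of $(a,b)$. The following lemma uses the phase averaging of \citet{blumer}.

\begin{lemma}
\label{lem:rope}
There is a function $f:[0,1]\to\R$, computed by a circuit that may also use the gates $\Psi$, with the following property. From every starting table, almost surely, if $q_t\to p$ then $p=(1-p)e^{f(p)}$.
\end{lemma}
\begin{proof}
The states are bounded as before, so any limit $p$ lies in $(0,1)$. For a word $u$, let $p^u$ be its probability under independent labels with parameter $p$. Let $I_j(u)$ indicate that $u$ ends at position $j$. Almost surely on the event of convergence, for all words $u$ and integer vectors $m$,
\[
\frac1t\sum_{j\le t}e^{ij\langle m,\theta\rangle}\bigl(I_j(u)-p^u\bigr)\longrightarrow0 .
\]
Indeed, the martingale strong law lets us replace the indicator of the last letter of $u$ by its conditional probability, which converges. Repeating this for each letter proves the display. It follows that
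\begin{equation}
\label{eq:phase}
\frac1t\sum_{j\le t}\varphi((j-t)\theta)\,I_j(u)\longrightarrow p^u\int\varphi\,d\mu
\end{equation}
for each character $\varphi(\omega)=e^{i\langle m,\omega\rangle}$: the limit is $p^u$ if $\langle m,\theta\rangle\in2\pi\mathbb Z$, and zero otherwise. Uniform approximation extends \eqref{eq:phase} to all continuous $\varphi$.

We claim that the layer-$\ell$ state at position $t$ is $h_u^\ell(p)+o(1)$, where $u$ consists of the last $1+\ell(W-1)$ labels and $h_u^\ell$ is a circuit of the stated kind. Assume this for $\ell-1$. A restricted head is a circuit in the last $W$ states. By \eqref{eq:phase}, a global head whose query is $a+o(1)$ returns
\[
\frac{\sum_{u}p^{u}\,\Psi\bigl(a,B(h_{u}^{\ell-1}(p))\bigr)\,C(h_{u}^{\ell-1}(p))}
{\sum_{u}p^{u}\,\Psi\bigl(a,B(h_{u}^{\ell-1}(p))\bigr)}+o(1).
\]
This proves the claim. Let $f(p)$ be the difference of the two logits computed from $h_{1\cdots1}^L(p)$. The word $1\cdots1$ has positive frequency, and along its occurrences $q_t/(1-q_t)\to e^{f(p)}$.
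\end{proof}

Lemma~\ref{lem:ax} does not cover $\Psi$. In one dimension we can use monodromy instead, in the manner of \citet{topgalois}.

\begin{theorem}
\label{thm:rope}
For every model of this section there is a finite set, independent of the starting table, that almost surely contains $\lim_tq_t$ whenever this limit exists.
\end{theorem}
\begin{proof}
Every gate value in the circuit for $f$ is continuous on $[0,1]$, so the gates $\exp$, $\Phi$ and $\Psi$ are evaluated only on compact sets. The solution set of $p=(1-p)e^{f(p)}$ is therefore definable in $\R_{\rm an}$. Suppose that it is infinite. Then it contains an interval $I$. After shrinking $I$, the input of each ReLU or square root gate is either identically zero or nowhere zero. We may thus eliminate all ReLU gates and all square roots of zero.

We construct a closed countable set $\Sigma\subset\C$, a finite connected covering $\pi:M\to\C\setminus\Sigma$, and a lift of a subinterval of $I$ to $M$, such that every gate value extends from this lift to a holomorphic function on $M$. Start with $M=\C$. Sums, products and entire functions require no change. For a reciprocal or square root with input $h\not\equiv0$, add to $\Sigma$ the image of the zero set of $h$. This image is countable, and it is closed in $\C\setminus\Sigma$ because $\pi$ is a finite covering. For a square root, also pass to the double cover on which $\sqrt h$ is defined. Then shrink the interval to avoid $\Sigma$, and keep the component containing its lift. The base stays connected because $\Sigma$ is countable.

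By the identity theorem, $\pi=(1-\pi)e^f$ throughout $M$. Choose a circle about $0$ of radius less than one that misses $\Sigma$. For some $k\ge1$, the $k$-fold traversal of this circle lifts to a closed loop in $M$. Along this loop $\pi/(1-\pi)$ winds $k$ times around zero, whereas $e^f$ has winding number zero. This contradiction shows that the solution set is finite, and Lemma~\ref{lem:rope} finishes the proof.
\end{proof}

In particular, no such model is the Bayesian predictor for a prior with infinite support.

\section{Convergence and Non-Convergence}
\label{sec:existence}

We return to the model of Section~\ref{sec:tabular} and ask whether the limit exists. For the rest of the paper there are no covariates. In the binary case, finiteness gives a complete answer by a crossing argument familiar from urn processes \citep{hill80}.

\begin{theorem}
\label{thm:binary}
For an unmasked transformer with $V=2$, resampling converges almost surely from every table, and the posterior has at most $K$ support points.
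\end{theorem}
\begin{proof}
Identify distributions with the probability of label $1$. Lemma~\ref{lem:large}(i) and compactness give $q(D)-Q(P(D))\to0$ uniformly as $|D|\to\infty$. Hence
\[
P_{t+1}-P_t=\frac{Q(P_t)-P_t+o(1)+\xi_{t+1}}{t+1},
\]
where the $\xi_t$ are bounded martingale differences, and $\sum_t\xi_t/t$ converges almost surely. Suppose that $\liminf P_t<\limsup P_t$. By Theorem~\ref{thm:finite}, some nondegenerate closed interval strictly between them contains no fixed point. At late times the drift has a fixed sign on this interval, while the steps and the tails of the noise series tend to zero. The interval can therefore be crossed against the drift only finitely often, a contradiction.
\end{proof}

With more labels, even uniform closeness to a Bayesian predictor does not ensure convergence. Our reference predictor is Laplace's rule,
\[
b(D)=\frac{|D|\,P(D)+\mathbf 1}{|D|+V},
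\]
which is the posterior predictive for the uniform prior. Call a transformer \emph{$\varepsilon$-accurate} if $q(D)\ge(1-\varepsilon)b(D)$ coordinatewise for every table. This implies $\|q(D)-b(D)\|\le2\varepsilon$, and the log loss on any label exceeds that of the Bayesian rule by at most $-\log(1-\varepsilon)$. During resampling, $b_t=b(D_t)$ satisfies
\begin{equation}
\label{eq:laplace}
b_{t+1}=b_t+\gamma_t(q_t-b_t+\xi_{t+1}),\qquad\gamma_t=\frac1{t+V+1},
\end{equation}
where $\xi_{t+1}$ is the indicator vector of $y_{t+1}$ minus $q_t$. Also $b_t-P_t=O(1/t)$.

\begin{lemma}
\label{lem:approx}
Let $g$ be a smooth map from the simplex to its interior, and let $\eta>0$. There is a one-layer GELU architecture whose prediction with weights $\vartheta$ is $g_\vartheta(b(D))$, where $g_\vartheta(b)$ is smooth in $(\vartheta,b)$ and $\|g_\vartheta-g\|_{C^1}<\eta$ for a nonempty open set of weights.
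\end{lemma}
\begin{proof}
Use $V$ auxiliary tokens that share the embeddings of the $V$ labels, and do not let the query see itself. The tokens it sees have type frequencies $b(D)$. With linear attention maps and a residual GELU block, the prediction is therefore a smooth function of $(\vartheta,b(D))$.

Embed the labels as unit vectors and the query as zero. Set $A=B=0$, and let $C$ and $G_{\rm out}$ be the identity. The logits are then $b+\operatorname{MLP}(b)$. A one-hidden-layer network with a smooth nonpolynomial activation approximates $\log g(b)-b$ arbitrarily well in $C^1$ on the simplex \citep[Theorem~4.1]{pinkus}. This gives one suitable $\vartheta$, and the strict inequality persists nearby.
\end{proof}

We add a small rotation to Laplace's rule. Define
\[
g_0(b)_y=\frac3V\cdot\frac{\exp(-3Vb_{y+1})}{\sum_{y'=1}^3\exp(-3Vb_{y'})}\quad(y\le3),
\qquad g_0(b)_y=\frac1V\quad(y>3),
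\]
with $y+1$ read cyclically in $\{1,2,3\}$. This is a rock--paper--scissors logit map \citep{hommes}. For $V=3$, \citet{blumer} use it to build a non-convergent attention-only transformer.

\begin{theorem}
\label{thm:diverge}
For every $V\ge3$ and $\varepsilon\in(0,1)$, there are a one-layer GELU architecture and a nonempty open set of weights for which the model is $\varepsilon$-accurate and, from every starting table, resampling converges with probability zero.
\end{theorem}
\begin{proof}
At a fixed point of $g_0$, the first three coordinates satisfy $b_y=\varphi(b_{y+1})$ for a single strictly decreasing function $\varphi$. They are all fixed by the decreasing function $\varphi\circ\varphi\circ\varphi$, so they are equal. The uniform distribution is thus the only fixed point. On the plane of zero-sum vectors supported on the first three labels, the derivative of $g_0$ there is $-3$ times a cyclic shift. Hence the derivative of $g_0-\mathrm{id}$ has eigenvalues $(1\pm3\sqrt3\,i)/2$.

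Apply Lemma~\ref{lem:approx} to $g(b)=(1-\varepsilon/2)b+(\varepsilon/2)g_0(b)$. Since the coordinates of $g_0$ are bounded away from zero, the model is $\varepsilon$-accurate for small $\eta$. The field $g_\vartheta-\mathrm{id}$ is within $\eta$ of $(\varepsilon/2)(g_0-\mathrm{id})$ in $C^1$. For small $\eta$, each of its zeros is therefore near the uniform distribution and has an eigenvalue with positive real part. There are finitely many zeros by Theorem~\ref{thm:finite}.

All label probabilities are bounded away from zero, so the noise in \eqref{eq:laplace} satisfies Pemantle's condition. Each zero is therefore the limit of $b_t$ with probability zero. By Lemma~\ref{lem:limit}, there is no other possible limit.
\end{proof}

\section{Finite Horizons}
\label{sec:horizon}

In practice resampling stops at some time $N$, and $P_N$ is reported as a posterior draw. We now determine how large $N$ may be. Let $D_n$ be tables with $n$ rows whose empirical distributions tend to an interior point $p_0$. Under the uniform prior, the posterior law of $\sqrt n\,(p-P_n)$ tends to $\mathcal N(0,\Gamma)$, where $\Gamma=\operatorname{diag}(p_0)-p_0p_0^\top$.

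\begin{theorem}
\label{thm:horizon}
Let $N=N_n$ satisfy $N/n\to\infty$, and let $\varepsilon_n\in(0,1)$. Resampling from $D_n$ gives $\sqrt n\,(P_N-P_n)\Rightarrow\mathcal N(0,\Gamma)$ for every sequence of $\varepsilon_n$-accurate transformers if and only if
\[
\varepsilon_n\sqrt n\,\log(N/n)\longrightarrow0 .
\]
\end{theorem}
\begin{proof}
We may replace $P_t$ by $b_t$. Suppose first that the condition holds. In \eqref{eq:laplace}, the drift accumulated up to any time $t\le N$ has norm at most $2\varepsilon_n\log(N/n)=o(n^{-1/2})$. The martingale part has second moment at most $\sum_{t\ge n}\gamma_t^2\le1/n$. Doob's inequality gives $\max_{n\le t\le N}\|q_t-p_0\|\to0$ in probability. Since $n\sum_{t=n}^{N-1}\gamma_t^2\to1$, it follows that
\[
n\sum_{t=n}^{N-1}\gamma_t^2\bigl(\operatorname{diag}(q_t)-q_tq_t^\top\bigr)\longrightarrow\Gamma
\]
in probability. The increments $\sqrt n\,\gamma_t\xi_{t+1}$ are $O(n^{-1/2})$, so the martingale central limit theorem \citep[Corollary~3.1]{hall} gives the claim.

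Now suppose that $\varepsilon_n\sqrt n\log(N/n)$ is bounded away from zero along a subsequence. Fix an interior point $u\ne p_0$, and apply Lemma~\ref{lem:approx} to $g(b)=(1-\varepsilon_n/2)b+(\varepsilon_n/2)u$. Take $\eta$ so small that the model is $\varepsilon_n$-accurate and $\eta\log(N/n)\le1/n$. Solving \eqref{eq:laplace} gives
\[
b_N-b_n=(1-\rho_n)(u-b_n)+Z_n+O(1/n),\qquad
\rho_n=\prod_{t=n}^{N-1}(1-\varepsilon_n\gamma_t/2),
\]
where $\E Z_n=0$ and $\E\|Z_n\|^2\le1/n$. For large $n$ we have $1-\rho_n\ge c\min\{1,\varepsilon_n\log(N/n)\}$ with $c>0$. Along the subsequence, $\sqrt n\,(b_N-b_n)$ thus has bounded variance and a mean bounded away from zero. It cannot converge in law to a centered distribution.
\end{proof}

\section{Related Work}

\paragraph{Martingale posteriors.}
The construction of \citet{fong} rests on the theory of conditionally identically distributed sequences \citep{berti}. \citet{battiston} allow summable departures from the martingale identity, and \citet{fortini} give conditions for a predictive central limit theorem that they test on transformers. \citet{ng} and \citet{melnychuk} assess convergence through diagnostics, while \citet{naglerrugamer} avoid the issue by continuing the network's first prediction with a copula update. These works place conditions on the sequence of predictions or modify it. We start from the architecture and derive constraints that hold for all weights.

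\paragraph{Transformers as Bayesian predictors.}
Transformers can approximate posterior predictive distributions \citep{muller,kang}, which is compatible with our results and with Lemma~\ref{lem:approx}. \citet{nagler} computes the large-sample limit of a one-layer model and explains its remaining bias by a lack of localization in the covariates. Corollary~\ref{cor:consistency} holds at every depth, even when there are no covariates to localize in. \citet{falck} find violations of the martingale property in language models, and \citet{mittal} show that invariance to the order of the context does not guarantee exchangeability. Theorem~\ref{thm:defect} shows that, in our class, no training procedure can remove such violations while keeping a dependence on the data. \citet{zhang} control autoregressive posterior sampling through the excess log loss of the whole generated sequence. That loss can grow linearly with the horizon, whereas the error in Theorem~\ref{thm:horizon} grows logarithmically.

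\paragraph{Urns and long generation.}
\citet{hill80} prove convergence of two-color urns with a continuous urn function, and \citet{hill87} classify the exchangeable two-color urns. Their urn function may be the identity, and then the limit has a continuous law. \citet{blumer} derive a differential equation for the empirical cache of a generating transformer, prove that the limit is unique at high temperature, and give the non-convergent example used in Section~\ref{sec:existence}. Theorem~\ref{thm:finite} needs no condition on the temperature, and Theorem~\ref{thm:diverge} places non-convergence arbitrarily close to a Bayesian rule.

\paragraph{Functional transcendence.}
Steps (i) and (ii) in the proof of Lemma~\ref{lem:ax} follow \citet{ax}. General theorems of this type for differential equations are developed by \citet{blazquez}; we gave a direct argument for the system that GELU produces. Khovanskii's bound was applied to neural networks by \citet{karpinski}. It limits the number of components of a solution set, and the transcendence argument is what shows that each component is a point.

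\section{Conclusion}

For the transformers considered here, predictive resampling either has no limit or, given the covariate frequencies, selects one of finitely many distributions fixed before any label is seen. Uniform closeness to a Bayesian predictor does not even guarantee the second outcome. It does justify resampling over a long finite range of horizons, which we determined sharply for Laplace's rule. The obstruction lies in the architecture: with a logarithm before the final softmax, the network of Lemma~\ref{lem:approx} would compute that rule exactly. Continuous responses, covariates resampled from a continuous law, length-scaled attention, and rotary models with more than two labels are not covered by our proofs.

\end{document}
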